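# The Weakest Deep Homomorphism Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A higher-order deep homomorphism network is a graph neural network assembled from a vocabulary of patterns. We ask how little expressive power a network with a finite vocabulary can have if it must solve a given task. For several basic tasks there is a weakest network, and it is a standard architecture. Every network that determines the spectrum, or merely tells connected graphs from disconnected ones, simulates the node-marking subgraph GNN. Counting grids with $k$ rows forces $\delta$-$k$-LWL, counting cacti forces the subgraph test PSWL, and counting outerplanar graphs forces 2-FWL. These results hold for any number of labels and ports. The simulation uses one fixed encoding that multiplies the number of input vertices by a constant; networks whose indistinguishability is preserved under complementation need no encoding. In each case, separating one explicit family of CFI pairs already certifies the simulation. It follows that no finite vocabulary has the power of spectral invariant GNNs or of the first-level Lasserre relaxation.

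## 1 Introduction

### 1.1 Background and Motivation

The expressive power of graph neural networks (GNNs) is usually measured against a short list of architectures: colour refinement, subgraph GNNs [2, 21], the local tests $\delta$-$k$-LWL [12], and the folklore tests $k$-FWL [3].

Maehara [9], extending [10], placed these architectures in a much larger design space. One chooses a number of labels and a vocabulary of patterns, and the network counts homomorphisms from everything that the vocabulary generates. The purpose is to buy only the expressivity that a task needs. Short cycles, for instance, can be counted without the power to count long ones.

This raises a question that the short list cannot pose: *among all finite vocabularies that solve a given task, is there a weakest one?* One might expect the answer to be no. A vocabulary may use many labels and arbitrary gadgets, and may assemble the required patterns in any order. It may even determine their counts without generating them. We show that, up to a fixed encoding of the input, none of this freedom helps for four basic families of tasks.

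### 1.2 Contributions

**Standard architectures are unavoidable.** Our main result (Theorem 4.1) states that a network that counts a class on the left simulates the architecture on the right. Each architecture counts its own class, so the conclusions are optimal.

| Patterns to be counted | Weakest network |
|---|---|
| Grids with $k$ rows ($k=1$: walk counts) | $\delta$-$k$-LWL ($k=1$: colour refinement) |
| Cycles (the spectrum) | DS-GNN with node marking |
| Cacti | PSWL |
| Outerplanar graphs | 2-FWL |

**CFI pairs as certificates of strength.** Cai–Fürer–Immerman (CFI) pairs normally serve to show that a model is weak. We prove a converse: a network that separates the CFI pairs of infinitely many of our test graphs simulates the corresponding architecture on all inputs. For vocabularies of bounded size, one pair suffices (Corollary 4.5).

**Tests without a finite vocabulary.** Spectral invariant GNNs [6] are captured in [9] by an infinite vocabulary. We show that this is necessary, and that no finite vocabulary has power anywhere between the spectrum and these GNNs (Example 4.7).

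## 2 Preliminaries

### 2.1 Patterns and Networks

Graphs are finite and simple. We write $P_n$ for the $n$-vertex path, $\square$ for the Cartesian product, and $N(U)$ for the vertices outside $U$ with a neighbour in $U$. We write $G\equiv_{\mathcal F}H$ if $\hom(F,G)=\hom(F,H)$ for all $F\in\mathcal F$. The class $\mathrm{cl}(\mathcal F)$ consists of the graphs whose counts agree on all such pairs.

We use the most general model of [9, Appendix F.6]. A *$\kappa$-connector* is a graph with an input $\kappa$-tuple of vertices and finitely many port $\kappa$-tuples. *Composition* identifies each port with the labels of a $\kappa$-labelled operand and labels the result by the input tuple. For one port we write $Q\triangleright P$. *Gluing* $Q\odot Q'$ identifies corresponding labels. Results with loops are discarded.

A *network* is a finite set $\mathcal P$ of $\kappa$-connectors, for any $\kappa\ge1$. Its closure $\langle\mathcal P\rangle$ is generated by composition and gluing from the pattern $I$ of $\kappa$ isolated labels. This covers $\kappa$-DHN. It also covers $\kappa$-FDHN, since auxiliary gluing is an edgeless connector with $\kappa$ ports.

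By [9, Theorem F.24 and the paragraph following it], a network distinguishes two graphs with vertex features exactly when
$$\sum_{\varphi\in\mathrm{Hom}(K,G)}\ \prod_{v\in V(K)}\alpha_v(x_{\varphi(v)})\tag{1}$$
differs between them for some $K\in\langle\mathcal P\rangle$ and some real functions $\alpha_v$. Without features, its indistinguishability relation is $\equiv_{\langle\mathcal P\rangle}$. The network *counts* $\mathcal F$ if $\mathcal F\subseteq\mathrm{cl}(\langle\mathcal P\rangle)$. Let $\mathcal D(\mathcal P)$ be the class of minors of graphs in $\langle\mathcal P\rangle$.

**Theorem 2.1** (Seppelt [19]). *The class $\mathrm{cl}(\mathcal F)$ is minor-closed if and only if $\equiv_{\mathcal F}$ is preserved under complementing both graphs. This holds whenever $\mathcal F$ is minor-closed.*

### 2.2 Architectures and Test Graphs

We need the following one-port connectors from [9].

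- $J^i$ moves label $i$ to a new isolated vertex, and $J'^i$ moves it to a new neighbour.
- $A^{ij}$ joins labels $i$ and $j$, and $M^{ij}$ identifies them.
- $Y^{22}$ identifies labels 1 and 2 and then moves label 1 to a new isolated vertex.

The rooted cactus $\mathrm{Cac}_{0,n}$ is a single vertex. The cactus $\mathrm{Cac}_{h+1,n}$ is an $n$-cycle, its *top cycle*, with a copy of $\mathrm{Cac}_{h,n}$ attached by its root at every vertex. Its root is a vertex of the top cycle.

The outerplanar graph $\Delta_0$ is an edge. The graph $\Delta_{h+1}$ is a triangle $uzv$ with root edge $uv$, with copies of $\Delta_h$ rooted at $uz$ and at $zv$.

Table 1 fixes four *rows*, with $k\ge1$ and $n\ge3$. We identify each architecture $\mathcal A$ with its pattern class.

*Table 1: Test graphs, tasks and architectures.*

| Row | $F_n$ | $\mathcal G$ | $\mathcal A$ | Patterns of $\mathcal A$ |
|---|---|---|---|---|
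| 1 | $P_k\square P_n$ | grids with $k$ rows | $\delta$-$k$-LWL | $\langle J'^i,A^{ij},M^{ij}\rangle$, with $k$ labels |
| 2 | $C_n$ | cycles | DS-GNN | $\langle J'^2,J^2,M^{12}\rangle$, with two labels |
| 3 | $\mathrm{Cac}_{n,n}$ | cacti | PSWL | $\langle J'^2,J^2,M^{12},Y^{22}\rangle$, with two labels |
| 4 | $\Delta_n$ | outerplanar graphs | 2-FWL | graphs of treewidth at most 2 |

These identifications are in [9, Section 2.2, Lemmas F.5 and F.17, Corollary F.18]. PSWL [21] is the subgraph test that also reads the diagonal colour $c(v,v)$. We include the global sum $J^2$ in it, which changes nothing on connected inputs.

For a connected graph $F$, its *CFI pair* is $\mathrm{CFI}(F),\mathrm{CFI}^\times(F)$ as defined in [9, Appendix F]. The count of $F$ differs on this pair [9, Lemma F.1]. The CFI pair of $C_n$ is $2C_n,\,C_{2n}$.

## 3 Encodings and Duplication

### 3.1 Encodings

An *encoding* $\Phi$ is a finite set $C$ with a symmetric map from $C\times C$ to the rules *none*, *equal*, *adjacent* and *all*. Only *none* and *adjacent* may occur on the diagonal. The graph $\Phi(G)$ has vertex set $C\times V(G)$, and $(a,x)$ has feature $a$. According to the rule for $(a,b)$, the vertices $(a,x)$ and $(b,y)$ are joined never, if $x=y$, if $xy\in E(G)$, or always. The identity is an encoding.

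A network *simulates* a class $\mathcal F$ if there is one encoding $\Phi$ such that it distinguishes $\Phi(G)$ from $\Phi(H)$ whenever $G\not\equiv_{\mathcal F}H$. In particular, it simulates every class that it counts.

**Proposition 3.1.** *If $G\equiv_{\mathcal D(\mathcal P)}H$, then $\mathcal P$ does not distinguish $\Phi(G)$ from $\Phi(H)$ for any encoding $\Phi$. Conversely, $\mathcal P$ simulates $\mathcal D(\mathcal P)$.*

*Proof.* See Appendix B. □

Thus encodings add exactly the minors of the patterns, and they cannot raise treewidth.

### 3.2 Nestings and Blow-ups

A network can glue every intermediate pattern to itself. The following definition records the effect.

A *nesting of width $w$* of a graph $F$ is a finite rooted tree with sets $U_t\subseteq V(F)$, possibly empty, such that:

- (N1) The set at the root is $V(F)$.
- (N2) The sets at the children of $t$ are disjoint subsets of $U_t$ with no edges between them.
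- (N3) At most $w$ vertices of $U_t$, its *own part*, lie in no child's set.
- (N4) $|N(U_t)|\le w$ for all $t$.

To form the *blow-up* $F^{(q)}$, take a copy $F_\sigma$ of $F$ for each map $\sigma$ from the non-root nodes to $[q]$. Identify the copies of $v$ in $F_\sigma$ and $F_\tau$ whenever $\sigma$ and $\tau$ agree at all non-root $t$ with $v\in U_t$.

**Theorem 3.2** (Duplication). *For every network $\mathcal P$ there is $w$ such that every $F\in\mathcal D(\mathcal P)$ has a nesting of width $w$ whose blow-ups all belong to $\mathcal D(\mathcal P)$.*

*Proof.* See Appendix B. □

## 4 Weakest Networks

### 4.1 The Main Theorem

**Theorem 4.1.** *Fix a row of Table 1. For every network $\mathcal P$, the following are equivalent.*

- *(a) For infinitely many $n$, the network distinguishes the CFI pair of $F_n$, directly or after some encoding.*
- *(b) The network simulates $\mathcal G$.*
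- *(c) The network simulates $\mathcal A$.*
- *(d) $\mathcal A\subseteq\mathcal D(\mathcal P)$.*

The substance is the implication from (a) to (d), which takes two steps. A pattern that separates the CFI pair of $F$ need not contain $F$ as a minor, by an example of Kristjánsson (see [13, Section 1.3]). The first step recovers large minors nonetheless.

**Proposition 4.2.** *If (a) holds, then $\mathcal D(\mathcal P)$ contains, according to the row:*

1. *for every $\ell$, a graph $T\square P_\ell$ with $T$ a tree on $k$ vertices;*
2. *all cycles;*
3. *all graphs $\mathrm{Cac}_{h,n}$;*
4. *all graphs $\Delta_n$, or all graphs $P_3\square P_n$.*

*Proof.* See Appendix D. □

The second step shows that blow-ups of these minors contain the whole architecture, whichever nesting the network provides.

**Proposition 4.3.** *In each row, the conclusion of Proposition 4.2 implies $\mathcal A\subseteq\mathcal D(\mathcal P)$.*

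*Proof.* See Appendix C. □

*Proof of Theorem 4.1.* The two propositions give (a)⇒(d), and Proposition 3.1 gives (d)⇒(c). Since $F_n\in\mathcal G$ separates its own CFI pair, (b)⇒(a).

For (c)⇒(b) we check that $\mathcal G\subseteq\mathrm{cl}(\mathcal A)$. Grids are built one column at a time. A cycle is built by moving label 2 around it while label 1 stays at the start. In row 3, $Y^{22}$ closes such a cycle, together with everything attached to it, into a pattern that can be glued on at label 2; bridges come from $J'^2$. Extra isolated vertices are harmless because $I$ determines the order of the input. Finally, outerplanar graphs have treewidth at most 2. □

### 4.2 Consequences

Since $2C_n$ is disconnected and $C_{2n}$ is connected, every network that recognises connectivity satisfies (a) in row 2 and so simulates DS-GNN.

**Corollary 4.4.** *Suppose that $\equiv_{\langle\mathcal P\rangle}$ is preserved under complementation. Then (a) holds if and only if $\mathcal P$ is at least as expressive as $\mathcal A$ on unencoded inputs.*

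*Proof.* By Theorem 2.1, $\mathcal D(\mathcal P)\subseteq\mathrm{cl}(\langle\mathcal P\rangle)$. Apply Theorem 4.1. □

**Corollary 4.5** (One pair suffices). *For each row and each $s$ there is $n$ with the following property. A network with at most $s$ labels, and at most $s$ vertices and ports per connector, simulates $\mathcal A$ as soon as it distinguishes the CFI pair of $F_n$.*

*Proof.* There are finitely many such networks up to isomorphism. Each one that does not simulate $\mathcal A$ distinguishes only finitely many of the pairs. □

**Corollary 4.6.** *Let $\mathcal F$ be minor-closed with $\mathcal A\not\subseteq\mathrm{cl}(\mathcal F)$. No network that counts $\mathcal G$ is at most as expressive as $\equiv_{\mathcal F}$.*

*Proof.* Otherwise $\langle\mathcal P\rangle\subseteq\mathrm{cl}(\mathcal F)$. Theorems 4.1 and 2.1 then give $\mathcal A\subseteq\mathcal D(\mathcal P)\subseteq\mathrm{cl}(\mathcal F)$. □

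**Example 4.7** (Spectral invariant GNNs). Their pattern class $\mathcal F$ consists of forests in which every edge is replaced by internally disjoint paths [6; 9, Proposition F.15]. This class is minor-closed: deleting an edge leaves pendant paths, and contracting an edge shortens a path or leaves cycles and edges at a single vertex. The diamond with a pendant edge at a vertex of degree 2 is not in $\mathrm{cl}(\mathcal F)$ [9, proof of Proposition F.12]. It is a path plus one vertex, and hence a DS-GNN pattern. So no finite vocabulary has power between the spectrum and spectral invariant GNNs, both ends included.

**Example 4.8** (Lasserre relaxation). The first Lasserre level for graph isomorphism is feasible exactly for pairs that agree on outerplanar counts [17]. The outerplanar class equals its closure [13, Theorem 1.7] and omits $K_{2,3}$. By row 4, no finite vocabulary has this power.

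**Example 4.9** (The encoding is necessary). Take one label and two connectors. The first moves the label along a new path of two edges. The second moves it to an end of a new isolated edge. This network generates every path up to isolated vertices, so it simulates colour refinement.

In each component of each pattern, however, the vertices of degree at least 3 lie on one side of the bipartition. Let $S$ be the six-vertex tree with two adjacent vertices of degree 3. By the proof of Lemma D.1, a pattern separating the CFI pair of $S$ has a component with vertices of degree at least 3 over both centres. These lie on opposite sides. Without an encoding, the network therefore misses a pair that colour refinement separates.

## 5 Conclusion

Gluing limits how closely a finite vocabulary can be fitted to a task. A network that builds arbitrarily large patterns in bounded steps can also duplicate every step. For grids, cycles, cacti and outerplanar graphs, the duplicates contain all patterns of a standard architecture as minors. This characterises those architectures, up to encoding, without reference to their update rules.

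Our theorem covers the local hierarchy at every order, but the folklore hierarchy only at order two. Row 4 uses a theorem on cycles through three edges for which we have no higher-order substitute.

**Problem 5.1.** *Let $k\ge3$. Suppose that a network counts all $k$-trees in which every $k$-clique lies in at most two $(k+1)$-cliques. Must it simulate $k$-FWL?*

## A Related Work

### A.1 Expressivity of given architectures

Homomorphism counts are used to compare specific architectures in [6, 9, 22], and one-label networks are studied through logic in [18]. That individualising one vertex and refining determines the spectrum is known [15]. Such results say what a given architecture can compute. Theorem 4.1 fixes the task and bounds all networks from below. The closest precedent is in Grohe, Rattan and Seppelt [7], where closing particular labelled path decompositions under gluing yields tree decompositions. Here the vocabulary, the labels and the decomposition are all arbitrary.

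### A.2 CFI pairs and oddomorphisms

CFI pairs over narrow grids go back to Fürer [5]. Roberson [16] characterised the patterns that separate a CFI pair by weak oddomorphisms, and our parity models relax that notion. The cycle case of Proposition 4.2 also follows from his work on circumference. Neuen and Seppelt [13] pass oddomorphisms through vertex deletions and clique-sums, and Lemma D.2 is a version of their idea. Their closedness theorems separate cactus and outerplanar counts from stronger tests. We need statements of another kind, which extract large cacti and outerplanar graphs from a separating pattern.

### A.3 Graph minors

Realising contraction by equality and deletion by a complete relation is standard in hardness reductions [11], and a related expansion underlies [19]. To obtain one encoding for all patterns, we use a universal edge-coloured target in the manner of Alon and Marshall [1]. Duplicating one side of a separation is familiar from extremal subgraph counting [4]. Our structural inputs are Rambaud's theorem on $k$-treedepth [14], Tutte's decomposition [20], and a theorem of Lovász [8]. Each is stated where it is used.

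## B Encodings and Duplication

*Proof of Theorem 3.2.* Let $w$ bound the number of labels and the number of vertices of each connector.

*Patterns.* Take a term for $K\in\langle\mathcal P\rangle$. For each subterm $t$, let $U_t$ be the set of unlabelled vertices of its value. Later operations neither identify these vertices nor add edges at them. Hence $U_t\subseteq V(K)$, and $N(U_t)$ consists of images of the labels of $t$. Add a new root with set $V(K)$. This is a nesting of width $w$.

Replace every subterm, from the leaves up, by the gluing of $q$ copies of itself. This changes no coincidence or edge between labels, so the term remains defined. Its value is $K^{(q)}$.

*Minors.* Let $F$ be a minor of $K$ with branch sets $\beta(a)$, and put $U'_t=\{a:\beta(a)\subseteq U_t\}$. Conditions (N1) and (N2) are inherited. A branch set that lies in $U_t$ but in no child's set meets the own part of $t$, which gives (N3). If $a\in N(U'_t)$, then $\beta(a)$ meets $N(U_t)$, which gives (N4).

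Represent each copy of $a$ in $F^{(q)}$ by the union of the copies of $\beta(a)$ in those $K_\sigma$ for which $F_\sigma$ contains it. These unions are disjoint, since every node with $a\in U'_t$ has $\beta(a)\subseteq U_t$. They have all required adjacencies. For connectivity, let $t$ be the deepest node with $a\in U'_t$, and choose a vertex of $\beta(a)$ in its own part. All copies of $\beta(a)$ in one union share that vertex. Thus $F^{(q)}$ is a minor of $K^{(q)}$. □

The own part of $t$ together with $N(U_t)$ forms a bag of a tree decomposition. So all graphs in $\mathcal D(\mathcal P)$ have treewidth less than $2w$.

*Proof of Proposition 3.1.* For $\chi\colon V(K)\to C$, let $n_\chi(G)$ count the homomorphisms $K\to\Phi(G)$ whose first coordinate is $\chi$. The counts (1) on $\Phi(G)$ are linear combinations of the $n_\chi(G)$, and indicator weights isolate each one.

The map $\chi$ assigns a rule to each edge of $K$. If some rule is *none*, then $n_\chi=0$. Otherwise, contract the *equal* edges and delete the *all* edges. If an *adjacent* edge becomes a loop, then $n_\chi=0$. If not, $n_\chi$ is the homomorphism count of the resulting minor. This proves the first statement.

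For the second, put *none* on the diagonal and choose the other rules uniformly at random from the remaining three. If $C$ is large, a union bound gives a choice with the following property: for any at most $2w$ distinct elements and any prescribed rules among these three, some further element has those rules towards them.

Now assign one of the three rules to each edge of $K$. Extend $K$ to a chordal graph with cliques of size at most $2w$, with arbitrary rules on the new edges. Order its vertices so that the earlier neighbours of each vertex form a clique. Choosing images greedily gives a map $\chi$ that realises the assignment.

Given a minor $F$ of $K$, assign *equal* inside the branch sets, *adjacent* to one edge for each edge of $F$, and *all* elsewhere. Then $n_\chi(G)=\hom(F,G)\,|V(G)|^m$ for some $m$. Assigning *all* everywhere determines $|V(G)|$. So this one encoding determines every count from $\mathcal D(\mathcal P)$. □

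## C From Minors to Architectures

This appendix proves Proposition 4.3. By Theorem 3.2, it suffices to find each pattern of $\mathcal A$ as a minor of a blow-up of a sufficiently large graph from Proposition 4.2, for an arbitrary nesting of width $w$.

### C.1 Rooted minors of blow-ups

Fix a graph $F$ with such a nesting. Identify $F$ with the copy $F_\sigma$ for $\sigma\equiv1$. Permuting the values of $\sigma$ at any node is an automorphism of $F^{(q)}$.

Let $X\subseteq V(F)$, and let $\boldsymbol x$ be a tuple of distinct vertices outside $X$. Define $\mathcal M(X,\boldsymbol x)$ as the class of graphs with distinct labels that have a minor model in some $F^{(q)}$ such that the branch set of label $i$ contains $x_i$ and all other vertices used are copies of vertices in $X$.

**Lemma C.1.**

1. *If $X\subseteq U_t$ and $\boldsymbol x$ avoids $U_t$, then $\mathcal M(X,\boldsymbol x)$ is closed under gluing.*
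2. *Let $X'\subseteq X$. Suppose that $F$ has disjoint paths from $x_i$ to $y_i$ whose vertices, other than the $x_i$, lie in $X\setminus X'$. If $Q\in\mathcal M(X',\boldsymbol y)$, then $Q\in\mathcal M(X,\boldsymbol x)$. If also $x_i\ne y_i$, then $Q\triangleright J'^i\in\mathcal M(X,\boldsymbol x)$.*
3. *Suppose that $U_t$ contains a sequence of $r>w$ disjoint connected sets with an edge between consecutive sets. Then some child's set contains at least $(r-w)/(w+1)$ consecutive ones.*

*Proof.* For (1), take two models in $F^{(q)}\subseteq F^{(2q)}$. Move the second by adding $q$ to the value at $t$. The models now meet only in $\boldsymbol x$.

For (2), add the paths to the labelled branch sets. To obtain $Q\triangleright J'^i$, keep $x_i$ as a separate branch set.

For (3), discard the at most $w$ sets that meet the own part. Each remaining run is connected and therefore lies in one child's set. □

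### C.2 Grids

Let $F=T\square P_\ell$. Its *columns* are the copies of $T$, and its $k$ *lines* are the copies of $P_\ell$.

*Descent.* Starting at the root, apply Lemma C.1(3) to the columns repeatedly. We obtain a path of nodes with nested intervals of columns, each a maximal interval contained in its node's set. The lengths shrink by a bounded factor per step until they are at most $w$. Hence the number of distinct intervals tends to infinity with $\ell$.

After reflecting if necessary, we find arbitrarily many nodes $s_0,s_1,\dots$ along the path whose intervals have left ends $a_0<a_1<\cdots$. Fix a column $z$ in the last interval. Put $t_i=s_{i(w+1)}$ and $b_i=a_{i(w+1)}$.

Let $i\ge1$, and consider the $w+1$ columns $a_j-1$ with $(i-1)(w+1)<j\le i(w+1)$. They lie in $[b_{i-1},b_i)$, and each has a vertex outside $U_{t_i}$. By (N4), one of them misses $N(U_{t_i})$. Being connected, it is disjoint from $U_{t_i}$.

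*Moving all labels.* On each line, take the last vertex before column $z$ that is outside $U_{t_i}$. These vertices form a tuple $\boldsymbol x^i$ within the columns $[b_{i-1},b_i)$. Let $X_i$ consist of the segments of the lines after $\boldsymbol x^i$, up to and including column $z$. Put $\mathcal M_i=\mathcal M(X_i,\boldsymbol x^i)$.

The class $\mathcal M_i$ contains $I$ and is closed under gluing by Lemma C.1(1). The set $X_i$ is connected and adjacent to every entry of $\boldsymbol x^i$, so $\mathcal M_i$ contains every single edge between labels. It is therefore closed under all $A^{jj'}$. By Lemma C.1(2), it contains $\mathcal M_{i+1}$ and $\mathcal M_{i+1}\triangleright J'^j$ for every $j$.

Thus any given pattern in $\langle J'^j,A^{jj'}\rangle$ lies in $\mathcal M_1$ once $\ell$ is large. A pattern that uses $M^{jj'}$ is a contraction of the pattern that uses $A^{jj'}$ in its place. This proves row 1.

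### C.3 Cycles and cacti

For a 2-labelled graph $Q$, let $\mathrm{step}(Q)=Q\triangleright J'^2\triangleright A^{12}$. Obtain $\mathrm{hang}(Q)$ by moving label 2 onto the vertex with label 1, and then moving label 1 to a new neighbour. Let $\mathcal W_h$ be generated from the labelled edge by gluing, step and hang, with hang nested at most $h$ deep. Its members are connected and have adjacent labels.

In a term from row 2 or 3, replace $I$ by the edge, $J'^2$ and $J^2$ by step, and $Y^{22}$ by hang, and omit $M^{12}$. By induction on the term, the old value is a minor of the new one, with each label in the branch set of the corresponding label. At $M^{12}$ and $Y^{22}$ we merge the labelled branch sets, which are equal or adjacent. Row 2 needs only $\mathcal W_0$. So both rows follow from the next lemma.

**Lemma C.2.** *Let $Q\in\mathcal W_h$, and let $n$ be large in terms of $Q$ and $w$. If $F$ has a subgraph $\mathrm{Cac}_{h+1,n}$, then some $F^{(q)}$ has a model of $Q$ that uses only copies of vertices of this subgraph.*

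*Proof.* We induct on $h$. The graph $Q$ is built by gluing and step from the edge and finitely many graphs $\mathrm{hang}(Q')$ with $Q'\in\mathcal W_{h-1}$. There are no such graphs if $h=0$. Let $C$ be the top cycle, and let $S_z$ be the vertex set of the cactus attached at $z\in C$.

*Rooting $Q'$ at $z$.* The graph $\mathrm{step}(Q')\odot\mathrm{step}(Q')$ contains two copies of $Q'$ that share only label 1. By induction, this double copy has a model among the copies of $S_z$. After an automorphism, the model meets $S_z$ itself. Take a shortest path in $S_z$ from $z$ to the model. Merge the path and a copy of $Q'$ that it reaches into the shared branch set. The other copy is now a model of $Q'$ whose label 1 contains $z$.

*Descent.* Apply Lemma C.1(3) along $C$, as in Appendix C.2. We obtain arbitrarily many nodes $t_i$ on a root path and strictly nested arcs $L_i$, where $L_i$ is a component of $C[U_{t_i}]$. Discarding boundedly many, assume that each arc has more than $w$ vertices and misses at least two. Let $x_i$ and $y_i$ be the vertices just before and after $L_i$. After reversing $C$ if necessary and taking a subsequence, the $y_i$ are distinct.

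Let $X_i$ consist of $L_i$ and those $S_z$, $z\in L_i$, that lie in $U_{t_i}$. Every other $S_z$ with $z\in L_i$ meets $N(U_{t_i})$, so at least one $S_z$ is included. Put $\mathcal M_i=\mathcal M(X_i,(x_i,y_i))$.

The class $\mathcal M_i$ contains the edge. It contains each $\mathrm{hang}(Q')$, obtained by contracting the arc from $y_i$ to an included $z$. By Lemma C.1, it is closed under gluing and contains $\mathcal M_{i+1}$ and $\mathrm{step}(\mathcal M_{i+1})$. With enough arcs, $Q\in\mathcal M_1$. □

### C.4 Outerplanar graphs

Suppose first that $\mathcal D(\mathcal P)$ contains all $P_3\square P_n$. By row 1 it contains $\langle J'^i,A^{ij}\rangle$ on three labels. Deleting edges gives $\langle J^i,A^{ij}\rangle$, and hence all graphs of treewidth at most 2 [9, Example 3.1].

It remains to treat $F=\Delta_n$. Each edge $e$ is the root edge of a copy $\Delta(e)$ of some $\Delta_h$ in the recursive construction; call $h$ its *height*. If $h\ge1$, the *apex* of $e$ is the third vertex of its triangle, and the other two edges of that triangle are its *halves*. Let $X_e$ be the vertex set of $\Delta(e)$ without the ends of $e$. The sets $X_e$ form a laminar family, and the nonempty ones are connected. Put $\mathcal M_e=\mathcal M(X_e,e)$, with the ends ordered along the outer cycle.

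**Lemma C.3.** *If $e$ has height $h+2w+4$, then there are an edge $f$ of height $h$ and a gluing-closed class $\mathcal M$ with $\mathcal M_f\subseteq\mathcal M\subseteq\mathcal M_e$.*

*Proof.* Call $X_g$ *large* if $g$ is an edge of $\Delta(e)$ of height at least $h+w+2$. Choose a deepest node whose set contains a large set. That large set contains $w+1$ disjoint graphs $\Delta(f)$ with $f$ of height $h$. One of them avoids the own part and so lies in $U_s$ for a child $s$. The set $U_s$ contains no large set.

Write $e=uv$. Let $z_1$ be the apex of $e$, and let $z_{i+1}$ be the apex of $uz_i$. The sets $X_{z_{i+1}z_i}\cup\{z_i\}$ for $1\le i\le w+1$ are disjoint, connected and adjacent to $u$. Each contains a large set. If $u\in U_s$, each would meet $N(U_s)$, contradicting (N4). Hence $u\notin U_s$, and likewise $v\notin U_s$.

On the outer Hamiltonian $u$–$v$ path of $\Delta(e)$, let $X$ be the maximal segment inside $U_s$ that contains $\Delta(f)$. Let $x$ and $y$ be the vertices just before and after it. By Lemma C.1, the class $\mathcal M(X,(x,y))$ is as required. □

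Let $\mathcal S_0$ consist of the labelled edge. Let $\mathcal S_{i+1}$ consist of all gluings of the edge with series connections of two members of $\mathcal S_i$. The class $\mathcal M_f$ contains the edge and the series connections of members of the classes of the two halves of $f$. By Lemma C.3 and induction, $\mathcal S_i\subseteq\mathcal M_e$ whenever $e$ has height $i(2w+5)$.

Every graph of treewidth at most 2 is a subgraph of a 2-tree, and every 2-tree belongs to some $\mathcal S_i$. This proves row 4 and Proposition 4.3. □

## D From CFI Pairs to Minors

This appendix proves Proposition 4.2.

### D.1 Parity models

A *parity system* in a graph $K$ is a family of disjoint *classes* $V_v\subseteq V(K)$ with subsets $O_v\subseteq V_v$ of odd size. A *side* is a pair $(Z,B)$ in which $B$ is a union of components of $K-Z$. The set $Z$ *hits* $v$ if it meets $V_v$. Put $\lambda_v(B)=|O_v\cap B|\bmod2$.

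A *parity model* of $F$ is a parity system indexed by $V(F)$ such that
$$\lambda_u(B)=\lambda_v(B)\tag{2}$$
for every side $(Z,B)$ and every edge $uv$ of $F$ with neither end hit by $Z$. We use two immediate consequences.

- *Joins.* For each edge $uv$, every component of $K[V_u\cup V_v]$ contains an even number of vertices of $O_u\cup O_v$. So this graph contains a forest $L_{uv}$ whose set of odd-degree vertices is $O_u\cup O_v$.
- *Restriction.* Let $F'\subseteq F$ have only unhit vertices, all with $\lambda_v(B)=1$. Intersecting with $B$ gives a parity model of $F'$ in $K[B]$.

**Lemma D.1.** *If the count of $K$ differs on the CFI pair of a connected graph $F$, then $K$ has a parity model of $F$.*

*Proof.* Let $\hat u$ be the twist vertex. By [9, Lemma F.2], there is $\psi\in\mathrm{Hom}(K,F)$ for which the following system over $\mathbb F_2$ is unsolvable:
$$\sum_{e\ni\psi(a)}x^a_e=[\psi(a)=\hat u]\quad(a\in V(K)),\qquad x^a_{\psi(ab)}+x^b_{\psi(ab)}=0\quad(ab\in E(K)).$$
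Choose equations that sum to $0=1$, indexed by $O\subseteq V(K)$ and $L\subseteq E(K)$. Put $V_v=\psi^{-1}(v)$ and $O_v=O\cap V_v$.

Since all variables cancel, the edges of $L$ over $uv$ have odd-degree set $O_u\cup O_v$. If $u$ and $v$ are unhit, none of these edges leaves $B$, so (2) follows by counting degrees. The right-hand sides show that $|O_{\hat u}|$ is odd. Applying (2) with $B=V(K)$ shows that every $|O_v|$ is odd. □

By Proposition 3.1 and Lemma D.1, condition (a) gives graphs in $\mathcal D(\mathcal P)$ with parity models of $F_n$ for arbitrarily large $n$.

**Lemma D.2** (Passing to a torso). *Let $K$ have a parity system, and let $W\subseteq V(K)$. Let $(Z_s,B_s)$ be sides with $Z_s\subseteq W$ such that the $B_s$ partition $V(K)\setminus W$. Suppose that $\lambda_v(B_s)=0$ whenever $Z_s$ does not hit $v$. Obtain $K'$ from $K[W]$ by making each $Z_s$ a clique.*

*Then $K'$ has a parity system with classes $V_v\cap W$ and the following property. For every side $(Z,B')$ of $K'$, there is a side $(Z,B)$ of $K$ with $\lambda'_v(B')=\lambda_v(B)$ for all $v$ not hit by $Z$. In particular, a parity model in $K$ gives one in $K'$.*

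*Proof.* Start with $O_v\cap W$. For each $s$ with $\lambda_v(B_s)=1$, toggle the membership of one vertex of $Z_s\cap V_v$. The resulting set has odd size.

Given $(Z,B')$, let $B$ be the union of $B'$ and all $B_s$ for which $Z_s$ meets $B'$. Since $Z_s$ is a clique in $K'$, the set $Z_s\setminus Z$ lies entirely inside or entirely outside $B'$. Thus $(Z,B)$ is a side. For unhit $v$, the vertex toggled for $s$ lies in $B'$ exactly when $B_s$ was added. □

Suppose that, across each edge of a tree decomposition of $K$, all indices not hit by the adhesion set agree on which side has value 1. Orient the edge towards that side, or arbitrarily if all indices are hit. The bag at a sink then satisfies Lemma D.2. Applied to the decomposition into blocks, this gives:

(∗) *If $K$ has a parity model of a 2-connected graph, then so does some 2-connected block of $K$.*

### D.2 Grids

Let $\mathcal C_{k,0}$ contain only the empty graph. A graph is in $\mathcal C_{k,d+1}$ if it has a tree decomposition with adhesion sets of size less than $k$ in which every torso belongs to $\mathcal C_{k,d}$ after deleting at most one vertex.

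**Theorem D.3** (Rambaud [14]). *For all $k$ and $\ell$ there is $d$ such that every graph outside $\mathcal C_{k,d}$ has a minor $T\square P_\ell$ for some tree $T$ on $k$ vertices.*

Rambaud states this for $k$-treedepth. This is the largest parameter that vanishes on the empty graph, grows by at most one when a vertex is added, and does not exceed the maximum of the summands under clique-sums of order less than $k$. The least $d$ with $K\in\mathcal C_{k,d}$ has these three properties, so our formulation follows.

**Lemma D.4.** *No graph in $\mathcal C_{k,d}$ has a parity model of $P_k\square P_{2^d}$.*

*Proof.* Let $V_j$ be the union of the classes in column $j$, and let $O_j$ be the odd set of its first vertex. The resulting parity system has the following property:

(†) If $i<j$ are unhit and $|Z\cap(V_i\cup\dots\cup V_j)|<k$, then $\lambda_i(B)=\lambda_j(B)$.

Indeed, one of the $k$ lines is unhit between these columns, so (2) applies along a path.

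We show by induction on $d$ that no graph in $\mathcal C_{k,d}$ has a system of $2^d$ classes satisfying (†). For $d=0$, the empty graph has no odd set. For $d>0$, property (†) makes all unhit indices agree across each adhesion set. So some torso inherits a system satisfying (†), by Lemma D.2. The vertex to be deleted from this torso misses the first or the last $2^{d-1}$ classes. Those classes still satisfy (†) after its deletion, contradicting the induction hypothesis. □

Lemma D.4 and Theorem D.3 prove row 1.

### D.3 Cycles and cacti

The next lemma proves rows 2 and 3, since $\mathrm{Cac}_{1,n}=C_n$ and $\mathrm{Cac}_{h,N}\subseteq\mathrm{Cac}_{N,N}$ for $h\le N$.

**Lemma D.5.** *Let $N$ be large in terms of $h$ and $n\ge3$. Every graph $K$ with a parity model of $\mathrm{Cac}_{h,N}$ has a $\mathrm{Cac}_{h,n}$ minor.*

*Proof.* We induct on $h$; the case $h=0$ is trivial. Index the top cycle by $\mathbb Z_N$. Let $V'_i$ be the union of the classes of the cactus attached at $i$. Call a component of $K[V'_i]$ *odd* if it contains an odd number of vertices of $O_i$. By (2), restriction and induction, every odd component has a $\mathrm{Cac}_{h-1,2n+2}$ minor.

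Let $O'_i$ contain one vertex from each odd component, so that $|O'_i|$ is odd. By (2), there is a forest $L_i$ in $K[V'_i\cup V'_{i+1}]$ with odd-degree set $O'_i\cup O'_{i+1}$. Delete all edges between different sets $V'_i$ that lie in none of these forests. The symmetric difference $L$ of the forests has only even degrees. It has an odd number of edges between $V'_{N-1}$ and $V'_0$.

*A winding cycle.* For $i=0,2,\dots,2n-2$, contract every component of $K[V'_i\cup V'_{i+1}]$, keeping parallel edges. The image of $L$ still has even degrees. So it contains a cycle $C$ with an odd number of edges between $V'_{N-1}$ and $V'_0$.

Project $C$ to the index cycle with these $n$ pairs of indices merged. The projection uses one edge an odd number of times, and hence every edge an odd number of times. For each merged pair, $C$ therefore passes through a contracted component from index $i-1$ to index $i+2$. That component meets both $V'_i$ and $V'_{i+1}$. It thus contains an edge of $L_i$, hence a leaf of $L_i$, hence an odd component.

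*Rooting the cacti.* Each of these $n$ components has a spanning model of $\mathrm{Cac}_{h-1,2n+2}$, and at most two vertices at which $C$ enters and leaves. If $h=1$, we are done.

Otherwise, merge into one branch set the attached cacti that contain these vertices, a shortest arc of the top cycle between them, and one further vertex of the top cycle. At least $n$ edges of the top cycle remain, and every remaining vertex keeps an attached cactus. This gives a $\mathrm{Cac}_{h-1,n}$ minor whose root contains the entry and exit vertices. Together with $C$, these minors form $\mathrm{Cac}_{h,n}$. □

### D.4 Outerplanar graphs

If $\mathcal D(\mathcal P)$ omits some $P_3\square P_n$, then it is contained in some $\mathcal C_{3,d}$ by Theorem D.3. Row 4 therefore follows from the next lemma.

**Lemma D.6.** *For all $d$ and $j$ there is $N$ with the following property. If a minor of a graph in $\mathcal C_{3,d}$ has a parity model of $\Delta_N$, then it has a $\Delta_j$ minor.*

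We use the notation of Appendix C.4 and two classical facts.

- Every 2-connected graph has a tree decomposition with adhesion sets of size 2 whose torsos are minors of the graph and are cycles or 3-connected [20].
- In a 3-connected graph, three edges with no vertex common to all three lie on a cycle, unless they form an edge cut. For independent edges this is [8, Problem 6.67]. If two of the edges meet, delete their common vertex and use 2-connectivity.

We induct on $d$; the case $d=0$ is vacuous. Let $N'\ge1$ serve for $d-1$. Let $\mathcal K$ be the class of minors of graphs in $\mathcal C_{3,d}$ that have no $\Delta_j$ minor.

**Claim D.7.** *No cycle and no 3-connected graph in $\mathcal K$ has a parity model of $\Delta_{N'+2}$.*

*Proof.* The graph $\Delta_{N'+2}$ contains two disjoint copies of $\Delta_{N'}$. So a parity model of $\Delta_{N'}$ survives the deletion of any vertex. For a cycle, this contradicts (∗). A 3-connected minor of a graph in $\mathcal C_{3,d}$ is a minor of one of its torsos. After deleting at most one vertex, it is a minor of a graph in $\mathcal C_{3,d-1}$, which contradicts the choice of $N'$. □

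Call $(K,x,y)$ *admissible* if $K+xy$ is a 2-connected member of $\mathcal K$. An *inner side* is a side $(Z,B)$ with $|Z|=2$ and $x,y\notin B$. For an inner side with $B\ne\emptyset$, Menger's theorem gives two disjoint paths from $Z$ to $\{x,y\}$ that avoid $B$. Moreover, $K[B\cup Z]$ with terminals $Z$ is admissible.

**Claim D.8.** *For every $r$ there is $N$ such that every admissible $(K,x,y)$ with a parity model of $\Delta_N$ has inner sides $(Z_1,B_1)$ and $(Z_2,B_2)$ satisfying the following.*

- *The sets $B_1$, $B_2$ and $Z_1\cup Z_2$ are disjoint, and $Z_1\neq Z_2$.*
- *Each $K[B_i]$ has a parity model of $\Delta_r$.*
- *The graph $K-B_1-B_2$, with $Z_1$ and $Z_2$ added as edges, has an $x$–$y$ path through both edges.*

*Proof.* Put $h=r+N'+6$ and $N=h+3$.

*Regions.* The *region* of a side $(Z,B)$ with $|Z|=2$ is the set of unhit $v$ with $\lambda_v(B)=1$. Its *rank* is the largest height of an edge $e$ such that $X_e$ lies in the region. By (2), a region is a union of components of $\Delta_N$ minus the hit vertices.

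The only separators of $\Delta_N$ of size at most 2 are the ends of chords $g$ of the outer cycle. Each leaves $X_g$ and one other component. Hence a nonempty region of rank less than $N-2$ equals $X_g$ for a chord $g$, and $Z$ then hits exactly the two ends of $g$.

*The torso.* The inner side $(\{x,y\},V(K)\setminus\{x,y\})$ has rank at least $N-2$. Choose an inner side $(Z,B)$ of rank at least $h$ with $B$ minimal, and let $e$ attain its rank. Since $X_e$ is connected and unhit, some component of $K[B]$ has $X_e$ in its region. So $K[B]$ is connected.

Add the edge $Z$ to $K[B\cup Z]$ and take Tutte's decomposition. Let $W$ be a bag containing $Z$, and let $K'$ be its torso. For each edge $\varepsilon\ne Z$ of $K'$, let $B_\varepsilon$ be the union of the components of $K[B\setminus W]$ attached at $\varepsilon$. No component is attached at $Z$, because $K[B]$ is connected. Put $B_Z=V(K)\setminus(B\cup Z)$.

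The sets $B_\varepsilon$ and $B_Z$ partition $V(K)\setminus W$. The region of $B_Z$ misses $X_e$. By minimality, all other $B_\varepsilon$ have rank less than $h$.

Call $\varepsilon\ne Z$ *high* if the region of $B_\varepsilon$ is $X_g$ with $g$ of height at least $r+2$. Then $X_g$ contains a copy of $\Delta_r$, so $K[B_\varepsilon]$ has a parity model of $\Delta_r$.

*Finding high edges.* Let $f$ be an edge of $\Delta(e)$ of height at least $h-1$. We claim that some high edge has its region inside $X_f$.

The set $X_f$ contains a graph $\Delta(f')$ with $f'$ of height at least $h-3$. The first $N'+2$ levels of $\Delta(f')$ form a copy of $\Delta_{N'+2}$. Its vertices are apices of edges of height at least $h-N'-4=r+2$. By Lemma D.2 and Claim D.7, one of these vertices lies in the region of some $B_\varepsilon$, and necessarily $\varepsilon\neq Z$. That region is $X_g$ with $g$ of height between $r+2$ and $h-1$. By laminarity it lies in $X_f$, as claimed.

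Choose high edges $\varepsilon_1$ and $\varepsilon_2$ for the two halves of $e$. A vertex common to them lies in the class of the apex of $e$, which $Z$ does not hit. So no vertex is common to $Z$, $\varepsilon_1$ and $\varepsilon_2$.

*A cycle through three edges.* We show that the choice can be made so that these three edges lie on a cycle of $K'$. This is clear if $K'$ is a cycle. Otherwise it suffices to ensure that they do not form an edge cut.

If $e$ has height greater than $h$, the two halves of its second half supply two different choices for $\varepsilon_2$. If both choices gave cuts, their symmetric difference would be a cut of two edges in a 3-connected graph.

If $e$ has height $h$, the region of $B$ is $X_e$. Each $\varepsilon\in\{Z,\varepsilon_1,\varepsilon_2\}$ then hits exactly the ends of a chord, and the region of $B_\varepsilon$ is one of the two components left by that chord. Let $L$ be the symmetric difference of the joins $L_{uv}$ over the outer cycle of $\Delta_N$. All degrees in $L$ are even. None of the three edges belongs to $L$, since a chord is not on the outer cycle.

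Let $p\in\varepsilon$ lie in the class of $a$, and let $a'$ and $a''$ be the neighbours of $a$ on the outer cycle. Every edge of $L_{aa'}$ that leaves $B_\varepsilon$ ends at $p$. Their number is $\lambda_a(B_\varepsilon)+\lambda_{a'}(B_\varepsilon)$ modulo 2, and the same holds for $a''$. Exactly one of $a'$ and $a''$ is in the region. Hence $L$ has an odd number of edges from $p$ to $B_\varepsilon$.

Suppose that the three edges form the cut around $S\subset W$. Extend $S$ by all $B_\varepsilon$ with $\varepsilon\subseteq S$. The number of edges of $L$ leaving the extended set is a sum of three odd numbers. This is impossible, because all degrees in $L$ are even.

*The path.* Remove $Z$ from the cycle. Replace each edge other than $\varepsilon_1,\varepsilon_2$ that is absent from $K$ by a path through its set $B_\varepsilon$. Extend the ends to $x$ and $y$ outside $B$. The sides $(\varepsilon_i,B_{\varepsilon_i})$ are as required. □

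*Proof of Lemma D.6.* We show by induction on $i$ that there is $N_i\ge1$ such that every admissible $(K,x,y)$ with a parity model of $\Delta_{N_i}$ has a $\Delta_i$ minor rooted at $(x,y)$. For $i=0$, this holds because $K$ is connected.

For the step, let $r$ be given by Claim D.8 for $N_i$, and let $N_{i+1}$ be given by Claim D.8 for $r$. The blocks of $K$ form a chain from $x$ to $y$. By (∗), we may contract all but one of them and assume that $K$ is 2-connected.

Apply Claim D.8. The graph $K-B_1$ is connected, because $K$ is 2-connected and $B_2\ne\emptyset$. It contains disjoint paths from $x$ and $y$ to $Z_1$. Hence $K$ has, as a rooted minor, the graph $K[B_1\cup Z_1]$ with an edge between its terminals.

Now apply Claim D.8 to $K[B_1\cup Z_1]$. It has as a rooted minor the series connection of two admissible graphs, each with a parity model of $\Delta_{N_i}$. Each of them has a rooted $\Delta_i$ minor. With the edge between the terminals, these form $\Delta_{i+1}$.

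Finally, suppose that a graph in $\mathcal K$ has a parity model of $\Delta_{N_j}$. By (∗), so does one of its 2-connected blocks. This block is admissible with the ends of any edge as terminals. It therefore has a $\Delta_j$ minor, contrary to the definition of $\mathcal K$. □

This completes the proof of Proposition 4.2.
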